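\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\def\*#1{\mathbf{#1}}
\def\+#1{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{The Sharp Threshold for Dating Many Kinks in Panel Data Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relationship that adjusts gradually may change pace many times over a long sample. We consider fixed effects panel regressions with continuous, piecewise linear coefficient paths, and determine the signal needed to recover every kink date, including its leading constant. Let there be $N$ independent units, $T$ periods and up to $K\to\infty$ kinks, with regimes of length at least $I$ and standardised slope changes of size at least $J$. If $\log^2T=o(N)$ and $\log T=o(I^2\log K)$, the threshold for exact recovery is
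\[
NJ^2I=32\sqrt3\,\log K .
\]
Above it, an estimator computed in $O(NT\log T)$ operations succeeds with only two moments of the scores and no knowledge of $K$, $I$ or $J$. Below it, every estimator fails, even with Gaussian errors. The threshold follows from finite-sample upper and lower bounds whose exponents match kink by kink, for unequal regimes and slope changes. We also find the optimal condition for exact recovery under the weaker dependence assumptions with which the model was introduced.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a reform is phased in or a technology spreads, a regression coefficient may start to drift at one date and stop at another. Such dates are useful because they can be matched with events. In a long panel there may be many of them, and a reported chronology is correct only if all of its dates are. This paper asks how much information a panel must contain for that to be achievable.

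The kink panel model is due to \citet{K1}, whose main result is that an adaptive group lasso on second differences recovers the number and the dates of the kinks with probability approaching one. Write $N$ and $T$ for the dimensions of the panel, $K$ for the number of kinks, $J$ for the smallest slope change and $I$ for the shortest regime. With weight exponent $\zeta$, that result needs $NJ^2\gg T^{1+3/\zeta}K^{1/\zeta}$. At the recommended $\zeta=2$ this is $NJ^2\gg T^{5/2}\sqrt K$.

The closest work to ours is the revised version, \citet{K2}. It observes that evidence on a kink date accumulates over a whole regime. For independent units, with weakly dependent errors that have more than four moments, it shows that an information criterion dates the kinks exactly if $NJ^2I\to\infty$ and a detection condition holds. Under sub-Gaussian errors the detection condition asks $NJ^2I^3$ to be a diverging multiple of $\log T$. The criterion is minimised over all sets of at most $K_{\max}$ dates, and a faster lasso-based search is justified under a stronger signal. The same paper shows that $NJ^2I\to\infty$ and $NJ^2I^3\gtrsim\log(T/I)$ are necessary, and gives a limit law for the dating error. Our concern is the cost of getting a growing number of dates right at once, for which $NJ^2I\to\infty$ turns out not to suffice.

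For a single series, multiple changes in slope are located by \citet{BCF}, \citet{FML}, \citet{YCX} and \citet{KOC}, and \citet{Chen} studies what continuity contributes to locating one kink. These papers give rates of localisation. Common level breaks in panels are dated by \citet{Bai} and \citet{QS}, and \citet{RPR} obtain sharp error exponents for one mean break in a Gaussian panel. Kinks raise a further difficulty. Continuity passes information from each regime to the next, so the best constant for one date depends on regimes whose own end points are uncertain.

Our estimator has two stages. A small share of the units is used to count the kinks and place them roughly. The other units then decide between competing vectors of dates for short runs of neighbouring kinks. Several ingredients are borrowed. The first stage compares slopes on adjacent windows, as in \citet{KOC}, and merges detections from the finest scale upwards, as in \citet{Messer} and \citet{PCV}. Medians over groups and pairwise tournaments are standard under heavy tails \citep[see][]{LM}, and our comparisons use the influence function of \citet{Catoni}. \citet{MBR} showed that robust criteria improve rates when many change points are estimated together. Accounting for errors by the distance between integer sequences is familiar from sequence detection \citep{Forney}.

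We make three contributions. The first is an explicit information number $D_j^2$ for each kink, such that exact recovery is governed by $\sum_j\exp(-D_j^2/8)$. We prove upper and lower bounds whose exponents agree up to a factor arbitrarily close to one, and deduce the threshold $32\sqrt3\log K$. To our knowledge, no sharp threshold for dating many kinks was known, even with Gaussian errors. The second is that the upper bound is attained in nearly linear time, with no cap on $K$ and with two moments of the scores. It needs only a fixed multiple of $\log T$ for detection, which is the order that \citet{K2} shows to be necessary. The third concerns the original assumptions of \citet{K1}, which allow dependence across units. Under them we weaken the requirement to $NJ^2I/T\to\infty$ and show that this is best possible.

Section~\ref{sec:model} defines the model and the information numbers, and Section~\ref{sec:est} describes the estimator. Section~\ref{sec:asy} states the results and Section~\ref{sec:con} concludes. The results of Section~\ref{sec:asy} are proved in the Appendix.

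\section{Model}\label{sec:model}

For $i=1,\dots,N$ and $t=1,\dots,T$, with $T\ge3$, we observe $y_{i,t}\in\R$ and $\*x_{i,t}\in\R^p$ satisfying
\begin{equation}\label{eq:dgp}
y_{i,t}=\mu_i+\*x_{i,t}'\+\theta_t+\varepsilon_{i,t}.
\end{equation}
The dimension $p$ is fixed, the effects $\mu_i$ are unrestricted, and the path $\+\Theta:=(\+\theta_1,\dots,\+\theta_T)$ is nonrandom. Its kink set $\cT(\+\Theta)=\{T_1<\dots<T_K\}$ consists of the dates $2\le t\le T-1$ at which $\Delta^2\+\theta_t:=\+\theta_{t+1}-2\+\theta_t+\+\theta_{t-1}$ is nonzero.

Put $T_0:=1$ and $T_{K+1}:=T$. Regime $\ell$ is the interval $[T_{\ell-1},T_\ell]$. It has length $I_\ell:=T_\ell-T_{\ell-1}$, and on it the path is linear with slope $\+\kappa_\ell$. For $j=1,\dots,K$ let
\[
\+\gamma_j:=\+\kappa_{j+1}-\+\kappa_j,\qquad J_j:=\|\+\gamma_j\|,\qquad m_j:=\min\{I_j,I_{j+1}\},
\]
where $\|\cdot\|$ is the Euclidean norm. Let $\*G$ be the symmetric tridiagonal $K\times K$ matrix with
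\begin{equation}\label{eq:G}
G_{jj}:=\frac4{I_j}+\frac4{I_{j+1}},\qquad G_{j,j+1}:=\frac2{I_{j+1}} .
\end{equation}

\begin{definition}[Information about the dates]
For $j=1,\dots,K$ and $a>0$,
\[
A_j:=(\*G^{-1})_{jj},\qquad D_j^2:=NJ_j^2A_j,\qquad S_a(\+\Theta):=\sum_{j=1}^K\exp(-aD_j^2/8).
\]
\end{definition}

Moving kink $j$ by one period adds a step of height $J_j$ to the path. Refitting the slopes absorbs part of this step, and $J_j^2A_j$ is, in continuous time, the squared length of what remains. The next proposition makes this precise. For a set $W$ of consecutive indices, let $\*G_W$ be the corresponding principal submatrix. For $\*v=(\*v_k)_{k\in W}$ with $\*v_k\in\R^p$, put $\|\*v\|_W^2:=\*v'(\*G_W^{-1}\otimes\*I_p)\*v$.

\begin{proposition}[Geometry of misdating]\label{prop:G}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Consider functions $\*f$ on the regimes adjacent to the kinks in $W$ that are linear on each regime and satisfy $\*f(T_k-)-\*f(T_k+)=\*v_k$ for $k\in W$. The minimum of $\int\|\*f\|^2$ over them is $\|\*v\|_W^2$.
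\item We have $1\le A_kG_{kk}\le4/3$, hence $m_k/8\le A_k\le m_k/3$, and
\begin{equation}\label{eq:half}
\frac12\sum_{k\in W}A_k\|\*v_k\|^2\le\frac23\sum_{k\in W}\frac{\|\*v_k\|^2}{G_{kk}}\le\|\*v\|_W^2\le2\sum_{k\in W}\frac{\|\*v_k\|^2}{G_{kk}} .
\end{equation}
\item If each $I_\ell$ is multiplied by a factor of at least $c>0$, then so are $\|\*v\|_W^2$ and each $A_j$.
\item If all regimes have length $I$, then, with $\rho:=2-\sqrt3$,
\[
A_j=\frac{I}{4\sqrt3}\cdot\frac{(1-\rho^{2j})(1-\rho^{2(K+1-j)})}{1-\rho^{2(K+1)}}\le\frac I{4\sqrt3}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to take $p=1$.

(a) A line on regime $\ell$ with end values $\*z_\ell\in\R^2$ has $\int f^2=\*z_\ell'\*H_\ell\*z_\ell$, where
\[
\*H_\ell=\frac{I_\ell}6\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad
\*H_\ell^{-1}=\frac1{I_\ell}\begin{bmatrix}4&-2\\-2&4\end{bmatrix}.
\]
Stack these into $\*z$ and a block diagonal $\*H$, and write the constraints as $\*B\*z=\*v$. Then $\*B\*H^{-1}\*B'=\*G_W$, so the minimum is $\*v'\*G_W^{-1}\*v$. With $\*w:=\*G_W^{-1}\*v$, extended by zero outside $W$, the minimiser satisfies
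\begin{equation}\label{eq:minimiser}
\*z_\ell=\*H_\ell^{-1}\begin{bmatrix}-w_{\ell-1}\\w_\ell\end{bmatrix},\qquad
\*z_\ell'\*H_\ell\*z_\ell=\frac{4(w_{\ell-1}^2+w_{\ell-1}w_\ell+w_\ell^2)}{I_\ell}.
\end{equation}

(b) The off-diagonal entries in row $k$ sum to at most $G_{kk}/2$. Hence $\*G_W$, scaled to have unit diagonal, has its spectrum in $[1/2,3/2]$. This gives the last two inequalities in \eqref{eq:half}. On that interval $2-x\le1/x\le\frac43(2-x)$. Applying this to the scaled $\*G$ and reading off the diagonal gives $1\le A_kG_{kk}\le4/3$. The rest follows, since $4/m_k\le G_{kk}\le8/m_k$.

(c) For any $\*w$, the form $\*w'\*G_W\*w$ is the sum over $\ell$ of the nonnegative terms on the right of \eqref{eq:minimiser}. It is therefore multiplied by at most $1/c$, and inversion reverses the order.

(d) Here $\*G$ is $2/I$ times the tridiagonal matrix with rows $(1,4,1)$. The determinant of order $k$ of the latter is $d_k=(\rho^{-k-1}-\rho^{k+1})/(2\sqrt3)$. Cramer's rule gives $A_j=(I/2)d_{j-1}d_{K-j}/d_K$. The bound uses $(1-x)(1-y)\le1-xy$ for $x,y\in[0,1]$.
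\end{proof}

The spectral bounds $1/2$ and $3/2$ parallel those for the B-spline basis in \citet[Lemma 4.4]{K1}. What matters here is the factor $1/2$ on the left of \eqref{eq:half}. It implies that misdating two or more kinks leaves a residual at least as large as misdating the weakest of them alone. Single shifts therefore determine the threshold, even though the dating problems are coupled.

\section{Estimator}\label{sec:est}

The estimator takes an integer $r\ge3$, which controls how closely the best constant is approached, and a tolerance $\delta\in(0,1/2]$. With $M$ the bound in Assumption~\ref{ass:x} below, set
\[
L:=2^r,\qquad b:=\lceil16\log(T/\delta)\rceil,\qquad n:=\lfloor N/(Lb)\rfloor,\qquad\lambda:=40p\sqrt{M/n}.
\]
Form $Lb$ disjoint groups of $n$ units. The first $b$ are the \emph{screening groups} and the other $(L-1)b$ are the \emph{dating groups}.

All regressions have the following form. Let $U$ be a set of at least two dates and $V$ a linear space of sequences $\*u=(\*u_t)_{t\in U}$ in $\R^p$. The \emph{fit} of a group on $V$ is the $\*u\in V$ that minimises
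\begin{equation}\label{eq:fit}
\sum_{i\text{ in the group}}\ \min_{\mu\in\R}\ \sum_{t\in U}(y_{i,t}-\mu-\*x_{i,t}'\*u_t)^2 .
\end{equation}
If there are several minimisers, the one of least norm is taken.

\subsection{Screening}\label{sec:screen}

For an interval $U$, fit a straight line in each screening group, and let $\dot{\+\kappa}(U)$ be the coordinatewise median of the $b$ slopes. A pair $(t,h)$ with $h\in\{1,2,4,\dots\}$ and $[t-h,t+h]\subseteq[1,T]$ is \emph{significant} if
\begin{equation}\label{eq:sig}
h^{3/2}\bigl\|\dot{\+\kappa}([t,t+h])-\dot{\+\kappa}([t-h,t])\bigr\|>2\lambda .
\end{equation}
Its \emph{window} is the set of dates $s$ with $|s-t|<h$. Go through the significant pairs in increasing order of $h$, and from left to right for each $h$. Keep a pair if its window meets none of those already kept.

The centres of the kept pairs are the screened dates $\dot T_1<\dots<\dot T_{\widehat K}$. They define $\dot I_\ell$, $\dot m_j$ and $\dot{\*G}$ as in Section~\ref{sec:model}. The \emph{core} of regime $\ell$ and the preliminary slope changes are
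\[
\mathcal C_\ell:=\bigl[\dot T_{\ell-1}+\lfloor\dot I_\ell/L\rfloor,\ \dot T_\ell-\lfloor\dot I_\ell/L\rfloor\bigr],\qquad
\dot{\+\gamma}_j:=\dot{\+\kappa}(\mathcal C_{j+1})-\dot{\+\kappa}(\mathcal C_j).
\]
The candidate dates for kink $j$ are $\mathcal R_j:=\{\tau\in\mathbb Z:|\tau-\dot T_j|\le\dot m_j/L\}$.

\subsection{Dating}\label{sec:date}

A \emph{block} is a set $W$ of at most $2r+1$ consecutive indices $k$, each with $\dot m_k\ge L$. The cores adjacent to its kinks are disjoint. Let $U_W$ be their union and $V_W$ the space of sequences that are linear on each of them, with no continuity imposed.

For $\*u\in V_W$, let $\*f_\ell$ be its line on $\mathcal C_\ell$, extended to the real axis. For $\+\tau\in\R^W$, the vector of gaps is
\[
\+\Gamma(\*u;\+\tau):=\bigl(\*f_k(\tau_k)-\*f_{k+1}(\tau_k)\bigr)_{k\in W}.
\]
If the cores lie inside the true regimes, the gaps of the true path are $(T_k-\tau_k)\+\gamma_k$.

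To compare two vectors $\+\tau\ne\+\tau^*$ in $\prod_{k\in W}\mathcal R_k$, put $\dot{\*v}_k:=(\tau_k-\tau^*_k)\dot{\+\gamma}_k$ and
\begin{gather}
\dot d^{\,2}:=\dot{\*v}'(\dot{\*G}_W^{-1}\otimes\*I_p)\dot{\*v},\qquad
\alpha:=\min\bigl\{\sqrt n\,\dot d/2,\ L^{-1/2}\bigr\},\notag\\
\varphi(\*u):=\dot d^{-1}\,\dot{\*v}'(\dot{\*G}_W^{-1}\otimes\*I_p)\,\+\Gamma\bigl(\*u;(\+\tau+\+\tau^*)/2\bigr).\label{eq:phi}
\end{gather}
Let $\widehat{\*u}_g$ be the fit of dating group $g$ on $V_W$. Following \citet{Catoni}, let $\psi$ be the odd function equal to $-\log(1-x+x^2/2)$ on $[0,1]$ and to $\log2$ on $[1,\infty)$. We say that $\+\tau$ \emph{beats} $\+\tau^*$ if $\dot d>0$ and
\begin{equation}\label{eq:beats}
\sum_g\psi\bigl(\alpha\sqrt n\,\varphi(\widehat{\*u}_g)\bigr)>0 .
\end{equation}
Exchanging $\+\tau$ and $\+\tau^*$ changes the sign of the sum, so they cannot beat each other.

\begin{definition}[Estimated kink dates]\label{def:est}
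The set $\widehat\cT:=\{\widehat T_1,\dots,\widehat T_{\widehat K}\}$ is obtained in two steps.
\begin{enumerate}[label=(\roman*)]
\item For each $k$ with $\dot m_k\ge L$, start from the list $\mathcal R_k$ and use the block $\{k\}$. While more than two dates remain, delete the latest if the earliest beats it, and delete the earliest otherwise. This leaves a pair $\mathcal P_k$ of consecutive dates.
\item For each $j$ with $\dot m_j>L^2$, let $W_j$ be the largest block with $j\in W_j\subseteq[j-r,j+r]$. If some $\+\tau\in\prod_{k\in W_j}\mathcal P_k$ beats every $\+\tau^*$ in this product with $\tau_j^*\ne\tau_j$, set $\widehat T_j:=\tau_j$. This value is unique. In all other cases set $\widehat T_j:=\dot T_j$.
\end{enumerate}
\end{definition}

\begin{remark}[Computation]
With cumulative sums stored for each unit, a line is fitted to an interval in $O(1)$ operations per unit. Screening uses $O(T\log T)$ intervals. For fixed $r$, each date belongs to a bounded number of the sets $U_W$, and Definition~\ref{def:est} makes $O(T)$ comparisons of cost $O(b)$ each. The total is $O(NT\log T)$ arithmetic operations, whatever the number of kinks.
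\end{remark}

\section{Asymptotic results}\label{sec:asy}

Limits are taken as $N\to\infty$, with $T$ and the path allowed to depend on $N$. The two theorems hold in finite samples. We write w.p.a.1 for ``with probability approaching one'' and $\preceq$ for the positive semidefinite order.

For a set $U$ of at least two dates and a nonrandom sequence $\*u=(\*u_t)_{t\in U}$, let $\|\*u\|^2:=\sum_t\|\*u_t\|^2$, and let $\bar{\*u}$ be the constant sequence equal to its average. Let $z_{i,t}(\*u)$ be $\*x_{i,t}'\*u_t$ minus its average over $U$. The within cross-products and scores are
\[
q_i(\*u,\*u^*):=\sum_{t\in U}z_{i,t}(\*u)z_{i,t}(\*u^*),\qquad s_i(\*u):=\sum_{t\in U}z_{i,t}(\*u)\varepsilon_{i,t}.
\]

\subsection{Assumptions}

\begin{assumption}[Errors]\label{ass:e}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The arrays $\{(\*x_{i,t},\varepsilon_{i,t})\}_{t\le T}$ are independent across $i$;
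\item $\E(\varepsilon_{i,t}\*x_{i,s})=\*0$ for all $i$, $s$ and $t$;
\item $\E s_i(\*u)^2\le\E q_i(\*u,\*u)$ for all $i$, $U$ and $\*u$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Regressors]\label{ass:x}
There is a constant $M\ge1$ such that, for all $i$,
\begin{enumerate}[label=(\alph*)]
\item $\E\|\*x_{i,t}\|^4\le M$ for all $t$;
\item $\E(\*x_{i,t}'\*a-\*x_{i,s}'\*c)^2\ge(\|\*a\|^2+\|\*c\|^2)/M$ for all $s\ne t$ and $\*a,\*c\in\R^p$;
\item $\|\*u-\bar{\*u}\|^2\le(1+M/|U|)\,\E q_i(\*u,\*u)$ for all $U$ and $\*u$.
\end{enumerate}
\end{assumption}

No stationarity, mixing or identical distribution is assumed. Since $q_i(\*u,\*u)=|U|^{-1}\sum_{s<t}(\*x_{i,t}'\*u_t-\*x_{i,s}'\*u_s)^2$, the rank condition in Assumption~\ref{ass:x}(b) gives
\begin{equation}\label{eq:rank}
\E q_i(\*u,\*u)\ge(1-1/|U|)\|\*u\|^2/M\ge\|\*u\|^2/(2M).
\end{equation}

The two parts (c) fix the units of measurement. Suppose that the other parts hold and that $\E s_i(\*u)^2\le C\|\*u\|^2$, which allows heteroskedasticity and weak serial dependence. By \eqref{eq:rank}, both parts (c) then hold, with a larger $M$, once $y_{i,t}$ is divided and $\*x_{i,t}$ is multiplied by large enough constants. A conservative scaling affects only constants in the results below.

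\begin{remark}[The natural scale]\label{rem:scale}
Suppose that, given the regressors, the errors of a unit have mean zero and covariance matrix at most $\sigma^2\*I_T$. Suppose also that $\*x_{i,t}=\*a_i+\+\nu_{i,t}$, with $\E\*a_i\+\nu_{i,t}'=\*0$, $\E\*x_{i,t}\*x_{i,t}'=\+\Sigma$ and $\E(\sum_t\+\nu_{i,t}'\*u_t)^2\le C\|\*u\|^2$. Replace $y_{i,t}$ by $y_{i,t}/\sigma$ and $\*x_{i,t}$ by $\+\Sigma^{-1/2}\*x_{i,t}$. Assumption~\ref{ass:e}(c) is then immediate. Since now $\E\*a_i\*a_i'\preceq\*I_p$,
\[
\E q_i(\*u,\*u)=\|\*u\|^2-\frac1{|U|}\E\Bigl(\sum_{t\in U}\*x_{i,t}'\*u_t\Bigr)^2\ge\|\*u-\bar{\*u}\|^2-\frac{C\|\*u\|^2}{|U|},
\]
and \eqref{eq:rank} gives Assumption~\ref{ass:x}(c) after enlarging $M$. In the original units, $J_j^2=\+\gamma_j'\+\Sigma\+\gamma_j/\sigma^2$.
\end{remark}

The lower bounds are proved in the following special case, in which the fixed effects are known. Independent standard normal regressors and errors satisfy all three assumptions.

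\begin{assumption}[Gaussian benchmark]\label{ass:g}
The errors are independent $\mathcal N(0,1)$ variables, independent of the regressors. Moreover, $\mu_i=0$ and $\E\*x_{i,t}\*x_{i,t}'=\*I_p$ for all $i$ and $t$.
\end{assumption}

\subsection{Exact recovery}

\begin{theorem}[Exact recovery of all kink dates]\label{thm:upper}
Suppose that Assumptions~\ref{ass:e} and~\ref{ass:x} hold, and let $\eta\in(0,1/8]$. There are $r$ and $C_\eta$, depending only on $(\eta,p,M)$, with the following property. If $N\ge C_\eta\log^2(T/\delta)$ and
\begin{equation}\label{eq:detect}
NJ_j^2m_j^3\ge C_\eta\log(T/\delta)\qquad\text{for all }j=1,\dots,K,
\end{equation}
then the estimator of Definition~\ref{def:est} satisfies
\[
\Pb\bigl(\widehat\cT\ne\cT(\+\Theta)\bigr)\le\delta+C_\eta\,S_{1-\eta}(\+\Theta).
\]
\end{theorem}

The number of kinks may be anything from $0$ to $T-2$. Condition~\eqref{eq:detect} is local, so a path may combine large kinks that are close together with small ones that are far apart.

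Since $D_j^2\ge NJ^2I/64\cdot8=NJ^2I/8$, the theorem gives exact recovery w.p.a.1 when $\log^2T=o(N)$ and, for a large constant $C$,
\[
NJ^2I\to\infty,\qquad NJ^2I^3\ge C\log(T/I),\qquad NJ^2I\ge C\log K .
\]
Indeed, the first condition gives $\log I=o(NJ^2I^3)$, so the second gives \eqref{eq:detect} with $\delta\to0$ slowly. The first two are, up to the constant, the necessary conditions of \citet{K2}.

The next theorem shows that the exponent in Theorem~\ref{thm:upper} cannot be improved, even if the path is known approximately in advance. Let $\mathcal B_\eta(\+\Theta)$ be the set of paths $\+\Theta^*$ that also have $K$ kinks and satisfy $|T_j^*-T_j|\le\eta m_j$ and $\|\+\gamma_j^*-\+\gamma_j\|\le\eta J_j$ for all $j$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Suppose that Assumptions~\ref{ass:e}--\ref{ass:g} hold, and let $\eta\in(0,1/8]$ and $\delta\in(0,1/2]$. There is $C_\eta$, depending only on $(\eta,p,M)$, such that for every path satisfying \eqref{eq:detect} and every estimator $\widetilde\cT$,
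\[
\inf_{\+\Theta^*\in\mathcal B_\eta(\+\Theta)}\Pb_{\+\Theta^*}\bigl(\widetilde\cT=\cT(\+\Theta^*)\bigr)\le\exp\Bigl\{-\frac{S_{1+\eta}(\+\Theta)-\delta}{C_\eta}\Bigr\}+\frac{C_\eta}N .
\]
\end{theorem}

\begin{corollary}[A criterion for each configuration]\label{cor:local}
Suppose that Assumptions~\ref{ass:e} and~\ref{ass:x} hold, that $\log^2T=o(N)$, and that $N\min_jJ_j^2m_j^3/\log T\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $S_a(\+\Theta)\to0$ for some $a<1$, then, for some $\eta>0$, a fixed $r$ and $\delta\to0$ slowly enough, $\widehat\cT$ is correct w.p.a.1 uniformly over $\mathcal B_\eta(\+\Theta)$.
\item If Assumption~\ref{ass:g} holds and $S_a(\+\Theta)\not\to0$ for some $a>1$, then no estimator has this property for any $\eta>0$.
\end{enumerate}
\end{corollary}

Equal spacing is the least favourable configuration, and it yields an explicit constant. Let $\mathcal F(K,I,J)$ be the set of paths with at most $K$ kinks, all $I_\ell\ge I$ and all $J_j\ge J$.

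\begin{corollary}[The sharp threshold]\label{cor:sharp}
Suppose that Assumptions~\ref{ass:e} and~\ref{ass:x} hold. Let $K\to\infty$, $(K+1)I\le T-1$, $\log^2T=o(N)$ and $\log T=o(I^2\log K)$.
\begin{enumerate}[label=(\alph*)]
\item If $\liminf NJ^2I/\log K>32\sqrt3$, then, with $\delta=1/T$ and a suitable fixed $r$,
\[
\inf_{\+\Theta\in\mathcal F(K,I,J)}\Pb_{\+\Theta}\bigl(\widehat\cT=\cT(\+\Theta)\bigr)\to1 .
\]
\item If $\limsup NJ^2I/\log K<32\sqrt3$ and Assumption~\ref{ass:g} holds, then this infimum tends to zero for every estimator.
\end{enumerate}
\end{corollary}

The condition $\log T=o(I^2\log K)$ makes dating, rather than detection, the binding constraint. It holds if $I\ge\sqrt{\log T}$. It also holds if $I\to\infty$ at any rate and $T=O(KI)$. As the two parts of the corollary meet, neither heavy tails nor unknown fixed effects raise the constant.

\begin{remark}[Why neighbouring kinks are dated together]
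With equal spacing, the two regimes adjacent to a kink supply $1/G_{jj}=I/8$ in place of $A_j\approx I/(4\sqrt3)$. This corresponds to the constant $64$ in place of $32\sqrt3\approx55.4$. Step (ii) of Definition~\ref{def:est} recovers the difference.
\end{remark}

\begin{remark}[Post-kink inference]
When $\widehat\cT$ is correct, the within estimator at $\widehat\cT$ equals the within estimator at the true dates. Every limit law for the latter, including Theorem 4.5 of \citet{K1}, therefore carries over whenever the bound in Theorem~\ref{thm:upper} tends to zero.
\end{remark}

\subsection{Dependence across units}

We now drop independence and return to Assumptions 4.1 and 4.2 of \citet{K1}, which we restate. Write $\check\varepsilon_{i,t}:=\varepsilon_{i,t}-\varepsilon_{i,1}$.

\begin{assumption}[Original conditions]\label{ass:old}
We have $\E(\varepsilon_{i,t}\*x_{i,s})=\*0$ for all $i,s,t$. For some constant $C$, all $t\ge2$ and $s\in\{1,t\}$,
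\[
\frac1N\sum_{i,k=1}^N\bigl|\E(\check\varepsilon_{i,t}\check\varepsilon_{k,t}\*x_{i,s}'\*x_{k,s})\bigr|\le C,\qquad
\frac1N\E\Bigl\|\sum_{i=1}^N\sum_{\tau=2}^T\*x_{i,1}\check\varepsilon_{i,\tau}\Bigr\|^2\le CT^2 .
\]
With probability one, for all $t\ge2$, the cross-sectional second moment matrix of $[\*x_{i,1}',(\*x_{i,t}-\*x_{i,1})']'$ has its eigenvalues in $[1/C,C]$.
\end{assumption}

Let $\breve{\+\Theta}$ minimise $\sum_i\sum_{t\ge2}(y_{i,t}-y_{i,1}-\*x_{i,t}'\+\theta_t+\*x_{i,1}'\+\theta_1)^2$ over all paths. The first step in the proof of Theorem 4.1 of \citet{K1} shows that, under Assumption~\ref{ass:old},
\begin{equation}\label{eq:prelim}
\|\breve{\+\Theta}-\+\Theta\|^2=O_p(T/N).
\end{equation}
Run the screening stage with $L=8$ and a threshold $\lambda$ specified below, taking for $\dot{\+\kappa}(U)$ the least squares slope of $\breve{\+\Theta}$ on $U$. Fit lines to $\breve{\+\Theta}$ on the cores. Let $\breve T_j$ be a date in $\mathcal R_j$ at which the lines of $\mathcal C_j$ and $\mathcal C_{j+1}$ are closest.

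\begin{proposition}[The optimal condition under dependence]\label{prop:dep}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose that Assumption~\ref{ass:old} holds and $N\min_jJ_j^2m_j/T\to\infty$. If $T/N\ll\lambda^2\ll\min_jJ_j^2m_j^3$, then $\{\breve T_1,\dots,\breve T_{\widehat K}\}=\cT(\+\Theta)$ w.p.a.1.
\item Let $p=1$, let $N$ be even, and suppose that $T\ge8I$ and $NJ^2I/T\le c$. Every estimator errs with probability at least $1/3$ for some path in $\mathcal F(T,I,J)$ and some distribution that satisfies Assumption~\ref{ass:old} with a constant depending only on $c$.
\end{enumerate}
\end{proposition}

Part (a) imposes the same conditions on the data as the exact recovery result of \citet[Corollary 4.3]{K1}. It lowers the required $NJ^2$ by the factor $IT^{3/\zeta}K^{1/\zeta}$. Part (b) shows that a further restriction on dependence is needed to replace $T$ by $\log K$.

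\section{Conclusion}\label{sec:con}

Once the kinks are detectable, exact recovery is governed by the diagonal of the inverse of a tridiagonal matrix built from the regime lengths. The least favourable configuration gives the threshold $NJ^2I=32\sqrt3\log K$, which is attained in nearly linear time with two moments of the scores.

The results have limits. The sharp bound needs independent units, $N\gtrsim\log^2T$ and a known scale, and model \eqref{eq:dgp} has no time effects. For regimes of bounded length, including level breaks, condition \eqref{eq:detect} binds and we make no claim about its constant. The numerical constants in the estimator were chosen to keep the proofs short, and we have not studied its performance in small samples.

\appendix
\section{Proofs of the main results}

Constants $C$ depend only on $(p,M)$. Constants $C_L$ and $C_\eta$ may also depend on $L$ and $\eta$, respectively. All may change from line to line. We first choose $L=2^r$ large in terms of $(\eta,p,M)$, and then choose the constant in the hypotheses of the theorems large in terms of $L$. In the proof of Theorem~\ref{thm:upper} we may thus assume that $n\ge C_Lb$ and that
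\begin{equation}\label{eq:detect2}
J_j^2m_j^3\ge2^{10}L^6\lambda^2\qquad\text{for all }j,
\end{equation}
because $b\le17\log(T/\delta)$ and $\lambda^2\le C_Lb/N$. Norms of matrices are operator norms.

We record an identity for lines. Take an interval of length $h$ with integer end points, and a line $\*f$ with slope $\+\kappa$ and value $\*c$ at the midpoint. Summing over the dates in the interval,
\begin{equation}\label{eq:line}
\sum_t\|\*f(t)\|^2=(h+1)\|\*c\|^2+\frac{h(h+1)(h+2)}{12}\|\+\kappa\|^2\ge h\|\*c\|^2+\frac{h^3}{12}\|\+\kappa\|^2=\int\|\*f\|^2 .
\end{equation}
The core $\mathcal C_\ell$ has the same midpoint as $[\dot T_{\ell-1},\dot T_\ell]$ and length at least $(1-2/L)\dot I_\ell$. Hence
\begin{equation}\label{eq:core}
\int_{\dot T_{\ell-1}}^{\dot T_\ell}\|\*f\|^2=\dot I_\ell\|\*c\|^2+\frac{\dot I_\ell^3}{12}\|\+\kappa\|^2\le(1-2/L)^{-3}\sum_{t\in\mathcal C_\ell}\|\*f(t)\|^2 .
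\end{equation}

\section*{Proof of Theorem~\ref{thm:upper}}

We use four lemmas. The first is a quantitative form of the decay of inverses of band matrices \citep[cf.][]{Demko}.

\begin{lemma}[Locality of the information]\label{lem:decay}
Let $\*w$ be the $j$th column of $\*G^{-1}$, with $w_0=w_{K+1}=0$. Then $w_j=A_j$, $|w_k|$ at least halves with each step away from $j$, and $\sum_kG_{kk}|w_k|\le2$. For any set $W\ni j$ of consecutive indices,
\begin{equation}\label{eq:trunc}
A_j-(\*G_W^{-1})_{jj}\le3\max_k\min\bigl\{2^{-|k-j|}A_j,\ m_k/2\bigr\}.
\end{equation}
The maximum is over the indices in $\{1,\dots,K\}\setminus W$ adjacent to $W$, and is zero if there are none.
\end{lemma}

\begin{proof}
For $k\ne j$, row $k$ of $\*G\*w=\*e_j$ gives $|w_k|\le\frac12\max\{|w_{k-1}|,|w_{k+1}|\}$. Induction from each end towards $j$ gives the halving. Next, every row satisfies $G_{kk}|w_k|\le1\{k=j\}+\sum_{l\ne k}G_{kl}|w_l|$. Summing over $k$ and using symmetry gives $\sum_kG_{kk}|w_k|\le1+\frac12\sum_kG_{kk}|w_k|$. The sum is therefore at most $2$, and in particular $|w_k|\le m_k/2$.

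Split $\*w=\*w^{\rm in}+\*w^{\rm out}$ into its parts on and off $W$. Since $\*w^{{\rm out}\prime}\*G\*w=0$,
\[
(\*G_W^{-1})_{jj}\ge2w_j-\*w^{{\rm in}\prime}\*G\*w^{\rm in}=A_j-\*w^{{\rm out}\prime}\*G\*w^{\rm out}.
\]
The last quadratic form is at most $\frac32\sum_{k\notin W}G_{kk}w_k^2\le3\max_{k\notin W}|w_k|$. This maximum is attained next to $W$, which proves \eqref{eq:trunc}.
\end{proof}

\begin{lemma}[The fit of one group]\label{lem:fit}
Suppose that $V$ has dimension $d$ and contains the restriction $\*u^0$ of $\+\Theta$ to $U$. Let $\widehat{\*u}$ be the fit of a group on $V$. There are an event $\mathcal E$ and a mean zero random element $\+\xi$ of $V$ such that $\+\rho:=\widehat{\*u}-\*u^0-\+\xi$ satisfies $\|\+\rho\|\le\|\+\xi\|$ on $\mathcal E$, and
\[
\Pb(\mathcal E^c)\le\frac{16M^3d^2}n,\qquad\E\|\+\xi\|^2\le\frac{2Md}n,\qquad\E\bigl(\|\+\rho\|1_{\mathcal E}\bigr)\le\frac{6M^2d^{3/2}}n .
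\]
If a linear functional satisfies $|\varphi(\*u)|\le a\|\*u-\bar{\*u}\|$ on $V$, then $n\operatorname{Var}\varphi(\+\xi)\le a^2(1+M/|U|)$.
\end{lemma}

\begin{proof}
Work in an orthonormal basis of $V$. Let $\widehat{\*Q}$ and $\widehat{\*s}$ be the group averages of $q_i$ and $s_i$, and put $\*Q:=\E\widehat{\*Q}$. The normal equations are $\widehat{\*Q}(\widehat{\*u}-\*u^0)=\widehat{\*s}$. By \eqref{eq:rank}, $\*Q^{-1}\preceq2M\*I_d$. By Assumption~\ref{ass:e}, $\E\widehat{\*s}=\*0$ and $n\E\widehat{\*s}\widehat{\*s}'\preceq\*Q$. Thus $\+\xi:=\*Q^{-1}\widehat{\*s}$ has mean zero and $n\E\+\xi\+\xi'\preceq\*Q^{-1}$. This bounds $\E\|\+\xi\|^2$. With Assumption~\ref{ass:x}(c), it also gives
\[
n\operatorname{Var}\varphi(\+\xi)\le\sup_{\*u\ne\*0}\frac{\varphi(\*u)^2}{\*u'\*Q\*u}\le a^2(1+M/|U|).
\]

Minkowski's inequality and Assumption~\ref{ass:x}(a) give
\begin{equation}\label{eq:fourth}
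\E\Bigl\{\sum_t(\*x_{i,t}'\*u_t)^2\Bigr\}^2\le M\|\*u\|^4 .
\end{equation}
By Cauchy--Schwarz, each entry of $q_i$ has second moment at most $M$. Hence $\E\|\widehat{\*Q}-\*Q\|^2\le Md^2/n$. Let $\mathcal E:=\{\|\widehat{\*Q}-\*Q\|\le1/(4M)\}$, whose complement is bounded by Markov's inequality. On $\mathcal E$ we have $\|\widehat{\*Q}^{-1}\|\le4M$ and $\+\rho=\widehat{\*Q}^{-1}(\*Q-\widehat{\*Q})\+\xi$. This gives $\|\+\rho\|\le\|\+\xi\|$, and the last bound follows by Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Screening]\label{lem:screen}
Suppose that \eqref{eq:detect2} holds. Suppose also that, for every interval $U$ of length $h\ge1$ on which $\+\Theta$ is linear with slope $\+\kappa$,
\begin{equation}\label{eq:good}
h^{3/2}\|\dot{\+\kappa}(U)-\+\kappa\|\le\lambda .
\end{equation}
Then $\widehat K=K$ and, for all $j$ and $\ell$,
\[
|\dot T_j-T_j|<\frac{\dot m_j}{L^2},\qquad\Bigl|\frac{\dot I_\ell}{I_\ell}-1\Bigr|\le\frac1{L^2},\qquad\mathcal C_\ell\subseteq[T_{\ell-1},T_\ell],\qquad\|\dot{\+\gamma}_j-\+\gamma_j\|\le\frac{J_j}L .
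\]
\end{lemma}

\begin{proof}
If the window of $(t,h)$ contains no kink, the path is linear on $[t-h,t+h]$, and \eqref{eq:good} rules out \eqref{eq:sig}. So every kept window contains a kink.

Let $h_j\in\{1,2,4,\dots\}$ be the smallest value with $J_jh_j^{3/2}>4\lambda$. Either $h_j=1$, or $h_j^3\le128\lambda^2/J_j^2$ and then $h_j\le m_j/(2L^2)$ by \eqref{eq:detect2}. In both cases $h_j\le m_j$ and $h_j-1<m_j/(2L^2)$. By \eqref{eq:good}, the pair $(T_j,h_j)$ is significant. Its window therefore meets the window of a kept pair with $h\le h_j$, possibly itself. Every date of that kept window is within $3(h_j-1)<m_j$ of $T_j$, so the only kink it can contain is $T_j$, and it does contain it.

The kept windows are disjoint, so they correspond one to one, and in order, to the kinks. Moreover $|\dot T_j-T_j|\le h_j-1<m_j/(2L^2)$. This gives the bound on $\dot I_\ell/I_\ell$, hence $\dot m_j\ge m_j/2$ and the stated bound on the dates.

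The errors at the two ends of regime $\ell$ are integers smaller than $\dot I_\ell/L$, so they are at most $\lfloor\dot I_\ell/L\rfloor$. This gives the inclusion. Each core has length at least $I_\ell/2$, so \eqref{eq:good} and \eqref{eq:detect2} give $\|\dot{\+\gamma}_j-\+\gamma_j\|\le2\lambda(m_j/2)^{-3/2}\le J_j/L$.
\end{proof}

\begin{lemma}[One comparison]\label{lem:test}
Condition on the screening groups and suppose that \eqref{eq:good} holds. Let $W$ be a block, let $\+\tau:=(T_k)_{k\in W}$, and let $\+\tau^*\ne\+\tau$ lie in $\prod_{k\in W}\mathcal R_k$. With $\*v_k:=(T_k-\tau_k^*)\+\gamma_k$,
\[
\Pb(\+\tau\text{ does not beat }\+\tau^*)\le2\exp\Bigl\{-\Bigl(1-\frac CL\Bigr)\frac{N\|\*v\|_W^2}8\Bigr\}+2\Bigl(\frac\delta T\Bigr)^4 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:screen}, $T_k\in\mathcal R_k$ and the restriction $\*u^0$ of $\+\Theta$ to $U_W$ lies in $V_W$. Write $\|\cdot\|_\bullet$ for the norm $\|\cdot\|_W$ built from $\dot{\*G}$. Proposition~\ref{prop:G} applies to it.

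\medskip\noindent\emph{Step 1: the signal.}
We have $\|\dot{\*v}_k-\*v_k\|\le\|\*v_k\|/L$, so \eqref{eq:half} gives $\|\dot{\*v}-\*v\|_\bullet\le\sqrt3\,\|\*v\|_\bullet/L$. The gaps of $\*u^0$ at $\bar{\+\tau}:=(\+\tau+\+\tau^*)/2$ equal $\*v/2$. By Proposition~\ref{prop:G}(c) and Cauchy--Schwarz,
\begin{equation}\label{eq:signal}
\dot d\ge(1-C/L)\|\*v\|_W,\qquad
\sqrt n\,\varphi(\*u^0)\ge\frac{\sqrt n}2\bigl(\dot d-\|\dot{\*v}-\*v\|_\bullet\bigr)\ge(1-C/L)\alpha=:\beta .
\end{equation}
For large $L$ we have $\dot d>0$ and $0<\beta\le\alpha$.

\medskip\noindent\emph{Step 2: the noise.}
Take $\*u\in V_W$ with lines $\*f_\ell$ and slopes $\*f_\ell^{(1)}$. Let $Z:=\sum_\ell\int_{\dot T_{\ell-1}}^{\dot T_\ell}\|\*f_\ell\|^2$, summed over the regimes adjacent to $W$. Proposition~\ref{prop:G}(a) shows that the gaps at the screened dates have norm $\|\cdot\|_\bullet$ at most $\sqrt Z$.

Since $|\bar\tau_k-\dot T_k|\le\dot m_k/L$, evaluating the gaps at $\bar{\+\tau}$ instead changes them by a vector whose squared norm is, by \eqref{eq:half}, at most
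\[
2\sum_{k\in W}\frac{\dot m_k}4\cdot\frac{\dot m_k^2}{L^2}\bigl\|\*f_k^{(1)}-\*f_{k+1}^{(1)}\bigr\|^2\le\frac2{L^2}\sum_\ell\dot I_\ell^3\|\*f_\ell^{(1)}\|^2\le\frac{24Z}{L^2}.
\]
By \eqref{eq:core}, $Z\le(1-2/L)^{-3}\|\*u\|^2$. Hence $|\varphi(\*u)|\le\|\+\Gamma(\*u;\bar{\+\tau})\|_\bullet\le(1+C/L)\|\*u\|$. Constant sequences belong to $V_W$ and have no gaps, so $\*u$ may be replaced by $\*u-\bar{\*u}$ on the right.

Also $|U_W|\ge L$ and $\dim V_W\le4p(r+1)$. For dating group $g$, put $X_g:=\sqrt n\,\varphi(\widehat{\*u}_g)$ and $Y_g:=\sqrt n\,\varphi(\*u^0+\+\xi_g)$. Lemma~\ref{lem:fit} and \eqref{eq:signal} give
\begin{equation}\label{eq:XY}
\E Y_g\ge\beta,\quad\operatorname{Var}Y_g\le1+\frac CL,\quad\E\bigl(|X_g-Y_g|1_{\mathcal E_g}\bigr)\le\frac{C_L}{\sqrt n},\quad\Pb(\mathcal E_g^c)\le\frac{C_L}n .
\end{equation}

\medskip\noindent\emph{Step 3: the exponential bound.}
The function $F:=e^{-\psi}$ is nonincreasing and $2$-Lipschitz, with values in $[1/2,2]$. It satisfies $F(x)\le1-x+x^2/2$ for all $x$. On $[-1,0]$ this holds because $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4$, and elsewhere it is immediate. Using monotonicity and $\beta^2\le1/L$,
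\begin{align*}
\E F(\alpha Y_g)&\le\E F\bigl(\alpha(Y_g-\E Y_g+\beta)\bigr)\\
&\le1-\alpha\beta+\frac{\alpha^2}2\Bigl(1+\frac CL+\beta^2\Bigr)\le1-\Bigl(1-\frac CL\Bigr)\frac{\alpha^2}2 .
\end{align*}
By \eqref{eq:XY}, replacing $Y_g$ with $X_g$ adds at most $C_L\alpha/\sqrt n+C_L/n\le\alpha^2/L+C_L/n$. The dating groups are independent of each other and of the screening groups. Markov's inequality therefore gives
\[
\Pb\Bigl(\sum_g\psi(\alpha X_g)\le0\Bigr)\le\prod_g\E F(\alpha X_g)\le\exp\Bigl\{-\Bigl(1-\frac CL\Bigr)\frac{Lb\alpha^2}2+\frac{C_Lb}n\Bigr\}.
\]
By our choice of constants, $C_Lb/n\le\log2$ and $Lbn\ge(1-1/L)N$. Finally, $Lb\alpha^2/2=\min\{Lbn\dot d^{\,2}/8,\ b/2\}$. If the first term is the smaller, \eqref{eq:signal} gives the first term in the lemma. Otherwise the bound is at most $2e^{-b/4}\le2(\delta/T)^4$ for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
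\emph{Step 1: screening succeeds.}
Fix an interval of length $h\ge1$ on which $\+\Theta$ is linear, and apply Lemma~\ref{lem:fit} with $d=2p$. With probability at least $3/4$, the event $\mathcal E$ occurs and $\|\+\xi\|^2\le32Mp/n$. By \eqref{eq:line}, the slope $\widehat{\+\kappa}$ of the group then satisfies
\[
h^3\|\widehat{\+\kappa}-\+\kappa\|^2\le48\|\+\xi\|^2\le1536Mp/n\le\lambda^2/p .
\]
By Hoeffding's inequality, this holds for more than half of the screening groups, except with probability $e^{-b/8}\le(\delta/T)^2$. In that case each coordinate of the median is within $\lambda h^{-3/2}/\sqrt p$ of its target. There are at most $T^2/2$ intervals, so \eqref{eq:good} fails with probability at most $\delta/2$. We condition on screening groups for which it holds.

\medskip\noindent\emph{Step 2: the comparisons that matter.}
By Lemma~\ref{lem:screen}, $\widehat K=K$, and $\widehat T_j=\dot T_j=T_j$ whenever $\dot m_j\le L^2$. Consider the following two statements.
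\begin{enumerate}[label=(\Roman*)]
\item For each $k$ with $\dot m_k\ge L$, in the block $\{k\}$, the date $T_k$ beats every $\tau^*\in\mathcal R_k$ with $|\tau^*-T_k|\ge2$.
\item For each $j$ with $\dot m_j>L^2$, in the block $W_j$, the true dates beat every $\+\tau^*\in\prod_{k\in W_j}\mathcal R_k$ with $\tau_j^*\ne T_j$ and $\max_k|\tau_k^*-T_k|\le1$.
\end{enumerate}
Under (I) the true date is never deleted, so $T_k\in\mathcal P_k$. Under (I) and (II), the true dates satisfy the requirement in Definition~\ref{def:est}(ii), so $\widehat\cT=\cT(\+\Theta)$.

Both families of comparisons are determined by the screening groups. Family (I) has at most $\sum_k3\dot m_k/L\le T$ members. Family (II) is empty unless $L^2<T$, and has at most $3^{2r+1}T/L^2\le3TL^2\le3T^2$ members. The terms $2(\delta/T)^4$ in Lemma~\ref{lem:test} thus add up to at most $\delta/2$.

\medskip\noindent\emph{Step 3: the exponents.}
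Put $\pi_j:=\exp\{-(1-\eta)D_j^2/8\}$. We may assume that every $\pi_j\le1/2$, since otherwise the theorem is trivial. Take $L$ so large that $(1-C/L)(1-48/L)\ge1-\eta$, with both factors positive.

In (I), a shift by $e$ periods has $N\|\*v\|^2_{\{k\}}=e^2NJ_k^2/G_{kk}\ge\frac34e^2D_k^2\ge|e|D_k^2$, because $|e|\ge2$. Kink $k$ therefore contributes at most $4\sum_{e\ge2}\pi_k^e\le4\pi_k$.

In (II), suppose first that only date $j$ is wrong. An index $k$ adjacent to $W_j$ has either $|k-j|=r+1$ or $m_k\le2\dot m_k<2L$. Also $A_j\ge m_j/8\ge L^2/16$. By \eqref{eq:trunc},
\[
N\|\*v\|_{W_j}^2=NJ_j^2(\*G_{W_j}^{-1})_{jj}\ge(1-48/L)D_j^2,
\]
so the comparison contributes at most $2\pi_j$. If another date $k\in W_j$ is also wrong, \eqref{eq:half} gives $N\|\*v\|_{W_j}^2\ge(D_j^2+D_k^2)/2$. The contribution is then at most $2\sqrt{\pi_j\pi_k}\le\pi_j+\pi_k$.

Each $W_j$ has at most $3^{2r+1}$ comparisons, and each index lies in at most $2r+1$ of these blocks. The total is at most $C_L\sum_j\pi_j=C_LS_{1-\eta}(\+\Theta)$.
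\end{proof}

\section*{Proof of Theorem~\ref{thm:lower}}

We first construct a local perturbation that moves one kink at nearly the least possible cost.

\begin{lemma}[Moving one kink]\label{lem:move}
Suppose that $m_j\ge L^2$. There is a sequence $\*h^j=(\*h^j_t)_{t\le T}$ in $\R^p$, vanishing outside regimes $j-r,\dots,j+r+1$, such that $\|\*h^j\|^2\le(1+C/L)J_j^2A_j$ and
\begin{gather*}
\Delta^2\*h^j_{T_j}=-\+\gamma_j,\qquad\|\Delta^2\*h^j_{T_j+1}-\+\gamma_j\|\le CJ_j/L^2,\\
\|\Delta^2\*h^j_{T_k}\|^2\le CJ_j^2A_j/m_k^3\qquad\text{for }0<|k-j|\le r+1 .
\end{gather*}
All its other second differences are zero.
\end{lemma}

\begin{proof}
Let $f^*$ be the scalar minimiser in Proposition~\ref{prop:G}(a) for $W=\{1,\dots,K\}$ and $\*v=\*e_j$. It is continuous except at $T_j$, and $\int f^{*2}=A_j$. Lemma~\ref{lem:decay} gives $4(|w_{\ell-1}|+|w_\ell|)/I_\ell\le2$. By \eqref{eq:minimiser}, $|f^*|\le2$, and regime $\ell$ contributes at most $3\max\{|w_{\ell-1}|,|w_\ell|\}$ to the integral.

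Let $f$ equal $f^*$ on regimes $j-r+1,\dots,j+r$. On regimes $j-r$ and $j+r+1$, where these exist, let $f$ run linearly from the value of $f^*$ at the inner end to zero at the outer end. Let $f$ vanish elsewhere. A line with end values $a$ and $c$ has integrated square $I_\ell(a^2+ac+c^2)/3\ge I_\ell a^2/4$. Each modified regime therefore contributes at most $4/3$ times as much as before, that is, at most $4A_j/L$. Thus $\int f^2\le(1+8/L)A_j$.

Evaluate $f$ at the integers, using its left limit at $T_j$. There are at most $2r+2$ nonzero linear pieces, each bounded by $2$. Since $A_j\ge L^2/8$,
\[
\sum_tf(t)^2\le\int f^2+Cr\le(1+C/L)A_j .
\]
Let $c_j$ be the change in the slope of $f$ at $T_j$, so that $|c_j|\le8/m_j\le8/L^2$. The second difference of $f$ is $c_j-1$ at $T_j$ and $1$ at $T_j+1$. At $T_k$ with $k\ne j$ it is the change in slope, whose square is at most $CA_j/m_k^3$ by the last equality in \eqref{eq:line}. It is zero at all other dates. The sequence $\*h^j_t:=\+\gamma_jf(t)/(1-c_j)$ has the stated properties.
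\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a cube of paths.}
Put $\pi_j:=\exp\{-(1+\eta)D_j^2/8\}$. The indices with $D_j^2>8\log(T/\delta)$ contribute at most $\delta$ to $\sum_j\pi_j$. Divide the remaining indices into residue classes modulo $2r+3$. One class $\mathcal J$ satisfies
\begin{equation}\label{eq:class}
\sum_{j\in\mathcal J}\pi_j\ge\frac{S_{1+\eta}(\+\Theta)-\delta}{2r+3}.
\end{equation}
For $j\in\mathcal J$ we have $NJ_j^2m_j\le8D_j^2\le64\log(T/\delta)$. If the constant in \eqref{eq:detect} is large, this forces $m_j\ge L^2$, so Lemma~\ref{lem:move} applies. Again by \eqref{eq:detect},
\[
\|\Delta^2\*h^j_{T_k}\|^2\le\frac{C\log(T/\delta)}{Nm_k^3}\le\eta^2J_k^2\qquad(k\ne j).
\]
The sequences $\*h^j$, $j\in\mathcal J$, have disjoint supports, and each kink is affected by at most one of them. For large $L$, every path
\[
\+\Theta^{\+\omega}:=\+\Theta+\sum_{j\in\mathcal J}\omega_j\*h^j,\qquad\+\omega\in\{0,1\}^{\mathcal J},
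\]
therefore belongs to $\mathcal B_\eta(\+\Theta)$. Its $j$th kink is at $T_j+\omega_j$ for $j\in\mathcal J$, so its kink set determines $\+\omega$.

\medskip\noindent\emph{Step 2: the Bayes risk.}
Draw $\+\omega$ uniformly and condition on the regressors. The vectors $(\*x_{i,t}'\*h^j_t)_{i,t}$ are orthogonal, with squared lengths $d_j^2:=\sum_{i,t}(\*x_{i,t}'\*h_t^j)^2$. The problem thus splits into independent tests between two normal means at distance $d_j$. With $\Phi$ the standard normal distribution function, no rule identifies $\+\omega$ with probability greater than
\begin{equation}\label{eq:bayes}
\prod_{j\in\mathcal J}\Phi(d_j/2)\le\exp\Bigl\{-\sum_{j\in\mathcal J}\Phi(-d_j/2)\Bigr\}.
\end{equation}

\medskip\noindent\emph{Step 3: averaging over the regressors.}
For large $L$, $\E d_j^2=N\|\*h^j\|^2\le(1+\eta/4)D_j^2$. By \eqref{eq:fourth}, $\operatorname{Var}d_j^2\le M(\E d_j^2)^2/N$. Call $j$ bad if $d_j^2>(1+\eta/2)D_j^2$. By Chebyshev's inequality this has probability at most $C_\eta/N$. By Markov's inequality, the bad indices carry at most half of $\sum_{j\in\mathcal J}\pi_j$, except with probability $2C_\eta/N$.

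There is $c_\eta>0$ such that $\Phi(-x)\ge c_\eta\exp\{-(1+\eta/4)x^2/2\}$ for all $x\ge0$. Since $(1+\eta/4)(1+\eta/2)\le1+\eta$, every index that is not bad has $\Phi(-d_j/2)\ge c_\eta\pi_j$. Combining this with \eqref{eq:class} and \eqref{eq:bayes} bounds the average probability of success over the cube as claimed. The infimum is no larger than the average.
\end{proof}

\section*{Proof of Corollary~\ref{cor:local}}

\begin{proof}
Let $\delta\to0$ so slowly that $\log^2(T/\delta)=o(N)$ and $N\min_jJ_j^2m_j^3/\log(T/\delta)\to\infty$.

For (a), choose $\eta\le\min\{1/8,(1-a)/5\}$. A path $\+\Theta^*\in\mathcal B_\eta(\+\Theta)$ has $I_\ell^*\ge(1-2\eta)I_\ell$ and $J_j^*\ge(1-\eta)J_j$. All such paths eventually satisfy \eqref{eq:detect}. By Proposition~\ref{prop:G}(c), $D_j^{*2}\ge(1-4\eta)D_j^2$. Hence $S_{1-\eta}(\+\Theta^*)\le S_a(\+\Theta)\to0$, and Theorem~\ref{thm:upper} applies.

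For (b), the sets $\mathcal B_\eta$ increase with $\eta$, so we may assume that $\eta\le\min\{1/8,a-1\}$. Then $S_{1+\eta}(\+\Theta)\ge S_a(\+\Theta)$. Along a subsequence, the bound in Theorem~\ref{thm:lower} stays away from one.
\end{proof}

\section*{Proof of Corollary~\ref{cor:sharp}}

\begin{proof}
Take $\delta=1/T$. Whenever $NJ^2I/\log K$ is bounded away from zero, we have $NJ^2I^3/\log T\to\infty$. Condition \eqref{eq:detect} then holds eventually on all of $\mathcal F(K,I,J)$.

(a) Choose $\eta$ with $(1-\eta)^2\liminf NJ^2I/\log K>32\sqrt3$, and $k_0$ with $(1-\rho^{2k_0})^2\ge1-\eta$. By Proposition~\ref{prop:G}(c) and (d), all but at most $2k_0$ kinks of any path in the class have $A_j\ge(1-\eta)I/(4\sqrt3)$. The others have $A_j\ge I/8$. Uniformly over the class,
\[
S_{1-\eta}(\+\Theta)\le2k_0\exp\Bigl\{-\frac{(1-\eta)NJ^2I}{64}\Bigr\}+K\exp\Bigl\{-\frac{(1-\eta)^2NJ^2I}{32\sqrt3}\Bigr\}\to0,
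\]
and Theorem~\ref{thm:upper} applies.

(b) Increasing $J$ shrinks the class, so we may assume that $NJ^2I=32\sqrt3\,c\log K$ for a fixed $c\in(0,1)$. Note that $I\to\infty$, because $K\le T$. Choose $\eta\le1/8$ with $c(1+\eta)<(1-\eta)^2(1-2\eta)$.

Let $\+\Theta$ have $K_1:=\lfloor K/2\rfloor$ kinks, each of size $J/(1-\eta)$. Let its first $K_1$ regimes have length $\bar I:=\lceil I/(1-2\eta)\rceil$. Eventually $\bar I\le3I/2$, so the last regime is at least as long, and $\mathcal B_\eta(\+\Theta)\subseteq\mathcal F(K,I,J)$.

For $W=\{1,\dots,K_1-1\}$, the matrix $\*G_W$ is that of equal spacing $\bar I$. By \eqref{eq:trunc} and Proposition~\ref{prop:G}(d), $A_j\le(1+o(1))\bar I/(4\sqrt3)$ uniformly in $j\le K_1/2$. Hence
\[
S_{1+\eta}(\+\Theta)\ge\lfloor K_1/2\rfloor\exp\Bigl\{-\frac{c(1+\eta)+o(1)}{(1-\eta)^2(1-2\eta)}\log K\Bigr\}\to\infty,
\]
and Theorem~\ref{thm:lower} applies.
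\end{proof}

\section*{Proof of Proposition~\ref{prop:dep}}

\begin{proof}
(a) Put $e:=\|\breve{\+\Theta}-\+\Theta\|$. On an interval where $\+\Theta$ is linear, the error of the fitted line is a projection of $\breve{\+\Theta}-\+\Theta$, so its norm is at most $e$. By \eqref{eq:line}, the left side of \eqref{eq:good} is at most $\sqrt{12}\,e$. By \eqref{eq:prelim}, this is below $\lambda$ w.p.a.1. Condition \eqref{eq:detect2} holds eventually, so Lemma~\ref{lem:screen} applies.

Every $\tau\in\mathcal R_j$ is within $\dot I_\ell$ of the midpoint of $\mathcal C_\ell$, for $\ell=j$ and $\ell=j+1$. By \eqref{eq:core}, the gap between the two fitted lines at $\tau$ is therefore within $Ce/\sqrt{m_j}$ of $(T_j-\tau)\+\gamma_j$, where $C$ is numerical. W.p.a.1 this error is below $J_j/2$ for all $j$. The gap is then smallest at $\tau=T_j$ and nowhere else.

(b) Let $\mu_i=0$, $x_{i,1}=1$ and $x_{i,t}=(-1)^i$ for $t\ge2$. The second moment matrix in Assumption~\ref{ass:old} has eigenvalues $(3\pm\sqrt5)/2$. Put $R:=\lfloor T/(4I)\rfloor-1\ge T/(12I)$, and let
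\[
\theta_t:=J\sum_{k=1}^R\max\{I-|t-4kI|,0\}
\]
be a row of $R$ tents. Let $\+\Theta+\*h^k$ be the path with tent $k$ moved one period to the right. These $R+1$ paths lie in $\mathcal F(T,I,J)$ and have distinct kink sets. The $\*h^k$ have disjoint supports, are bounded by $J$, and vanish at $t=1$.

Under $\+\Theta+\*h^k$, let all errors be zero. Under $\+\Theta$, let $\varepsilon_{i,t}:=\varsigma x_{i,t}h_t^{\nu}$, where $\nu$ is uniform on $\{1,\dots,R\}$ and $\varsigma$ is an independent fair sign. These errors have mean zero. The first moment expression in Assumption~\ref{ass:old} is at most $NJ^2/R\le12c$. The second is zero, because $\sum_i(-1)^i=0$.

When $\varsigma=1$, the data under $\+\Theta$ are exactly those under $\+\Theta+\*h^\nu$. An estimator that errs with probability at most $\pi$ under each $\+\Theta+\*h^k$ thus errs with probability at least $(1-\pi)/2$ under $\+\Theta$. Since $\max\{\pi,(1-\pi)/2\}\ge1/3$, the proof is complete.
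\end{proof}

\end{document}
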